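# Arbitrarily Small Latency Can Collapse Robotic Swarms under Mean-Field Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field feedback law of Zheng, Han and Lin is locally input-to-state stable with respect to relative density errors, and globally so when its gain $\alpha$ equals the noise level $\sigma$. We show that this robustness does not extend to sampling or delay, even with exact measurements. We work in a cube of any dimension, with constant $\alpha,\sigma$ and any smooth positive target whose slope is negative along rays from an interior peak. For every gain and every latency, the target is unstable in $L^2$. For $\alpha=\sigma$ the failure is permanent. Under every sampling or delay schedule, there are initial densities arbitrarily close to the target in $L^2$ whose entire mass converges into an arbitrarily small ball. One concentrated initial density is trapped under all schedules at once. In dimension one with periodic sampling, collapse occurs for all $\alpha<2\sigma$. For $\alpha=\sigma$ and periodic sampling, passing the measurement through a monotone, regularly varying safeguard $g$ prevents collapse if and only if $\int_0^1g(s)s^{-1}ds=\infty$. Finally, with Gaussian kernel estimates of bandwidth $h$, any gain and any number of robots, a swarm starting in a ball around the peak needs at least order $1/(h\sqrt{\log(1/h)})$ prescheduled updates to double its radius. A one-dimensional example attains this order.

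**Index Terms:** Input-to-state stability, PDE control systems, sampled-data control, swarm robotics.

## I. Introduction

A large swarm can be steered by measuring its density and broadcasting a velocity field computed from the measurement. Collecting positions and sending commands takes time, so the robots always act on old information. We ask whether the known guarantees survive when this latency is very small.

Eren and Açıkmeşe [2] proposed choosing the field so that the density error solves a heat equation, and related laws appear in [3]. Zheng, Han and Lin [1] extended the design to noisy robots. They proved exponential convergence as long as the density stays positive, and local input-to-state stability (ISS) in $L^2$ with respect to relative estimation errors. They also observed that the gain $\alpha=\sigma$ gives global ISS. Later work obtained ISS for a different law that does not divide by the density [4], revisited the noiseless law as a local controller [5], and developed ISS for gradient flows of distributions [6]. Long-time guarantees for finitely many agents under a finite-rank feedback are given in [7]. These guarantees concern feedback that is evaluated continuously. The experiments surveyed in [8] suggest that density feedback tolerates practical delays.

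For finite-dimensional systems, ISS is the usual route to robustness against small delays [9] and to event-triggered sampling [10]. In infinite dimensions, small delays can destabilize high frequencies [11]. For the law of [1] this linear mechanism is expected when $\alpha>2\sigma$, where the delayed diffusion term outweighs the instantaneous one; see [12] for such thresholds. Small delays can also cause blow-up in nonlinear ordinary differential equations [13]. We know of no earlier result showing that latency can permanently trap a diffusing swarm.

The mechanism found here is nonlinear, and it is present at $\alpha=\sigma$, where the delayed diffusion term vanishes. Where the measured density is small, the command is large and points towards the peak of the target. Without latency, robots entering such a region weaken the command at once. With latency they are swept back, and the next measurement is far smaller still. The distances gained by the edge of the swarm then form a convergent series.

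We prove three groups of results, all for single-peaked targets in a cube.

1. Latency destroys $L^2$ stability at every gain (Theorem 1). It causes permanent collapse for $\alpha=\sigma$ (Theorem 2), and for $\alpha<2\sigma$ on an interval with periodic sampling (Theorem 3).
2. For $\alpha=\sigma$ we find the limits of this effect. A Dini condition decides which safeguards prevent it under periodic sampling (Theorem 4). For short latency it cannot start from errors that are small in $L^\infty$ (Theorem 5).
3. For the finite-swarm algorithm of [1], we bound from below the number of updates needed (Theorem 6), with an order that cannot be improved in general.

Section II collects the tools and Section III states the problem. Section IV treats the mean-field system, Section V treats finite swarms, and Section VI concludes. Two proofs are deferred to the Appendices.

## II. Preliminaries

### A. Notation and known facts

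Let $\omega=(0,1)^n$, with diameter $D=\sqrt n$ and outer normal $\nu$. We write $\Gamma_t(x)=(4\pi t)^{-n/2}e^{-|x|^2/4t}$, and $P_t$ for the Neumann heat semigroup on $\omega$. The mean of a 1-periodic function is denoted by $\langle\cdot\rangle$. For a bounded measurable field $v$, consider

$$\partial_tp=\Delta p-\nabla\cdot(vp)\ \text{ in }\omega,\qquad \nu\cdot(\nabla p-vp)=0\ \text{ on }\partial\omega. \tag{1}$$

Even reflection in the faces of the cube turns (1) into an equation on $\mathbb R^n$ with bounded drift. The following classical facts therefore hold up to the boundary.

**Lemma 1** ([14], [15]). For bounded initial data, (1) has a unique weak solution. It is given by a continuous transition density, that of the reflected diffusion with drift $v$. A positive continuous initial density gives a positive continuous solution on $\bar\omega\times[0,T]$.

There is also a constant $C_H=C_H(n)>0$ with the following property. Let $p\ge0$ be a solution, and let $y,y'\in\bar\omega$, $|y-y'|\le R$ and $t\ge2R^2$. If $|v|\le1/R$ on $\{x\in\omega:|x-y|<2R\}\times(t-2R^2,t)$, then

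$$p(y',t)\ge e^{-C_H}p(y,t-R^2). \tag{2}$$

Put $\mathcal L=\partial_t+\Delta+v\cdot\nabla$. Call a continuous function $F$ *regular* if $\nabla F$ is bounded and $\partial_tF,\nabla^2F\in L^2$. If $F$ is regular, $\partial_\nu F\ge0$ and $p\ge0$, then integration by parts in the weak formulation gives

$$\frac d{dt}\int_\omega Fp=\int_\omega p\,\mathcal LF-\int_{\partial\omega}p\,\partial_\nu F\le\int_\omega p\,\mathcal LF. \tag{3}$$

### B. A barrier estimate

The next lemma is a standard exponential Lyapunov argument.

**Lemma 2.** Let $p\ge0$ solve (1) with mass at most one, and let $\lambda>0$. Let $\psi\le D$ be continuous on $\bar\omega\times[s,t]$ and regular near $\{\psi\ge0\}$. Suppose that

$$|\nabla\psi|\le2,\qquad \mathcal L\psi\le-5\lambda,\qquad \partial_\nu\psi\ge0\qquad\text{where }\psi>0.$$

If $t-s\ge D/\lambda$, or if $p(\cdot,s)$ is supported in $\{\psi(\cdot,s)\le0\}$, then for every real $\eta$,

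$$\int_{\{\psi(\cdot,t)\ge\eta\}}p(x,t)\,dx\le12e^{-\lambda\eta}.$$

*Proof:* Let $F=\cosh(\lambda\psi^+)-1$. Since $\sinh z\ge\cosh z-1$ for $z\ge0$, we have
$$\mathcal LF\le-5\lambda^2F+4\lambda^2(F+1)=\lambda^2(4-F).$$
By (3), $\int Fp(t)\le4+e^{-\lambda^2(t-s)}\int Fp(s)$. As $F\le e^{\lambda D}$, either hypothesis gives $\int Fp(t)\le5$. Hence $\int e^{\lambda\psi}p(t)\le12$. ∎

## III. Problem formulation

The robots obey $dX_i=v(X_i,t)dt+\sqrt{2\sigma}\,dB_i$, with independent Brownian motions and reflection at $\partial\omega$. Given an estimate $\hat p$ and a target $p^*$, the law of [1] with constant coefficients is
$$v=-\frac{\alpha\nabla(\hat p-p^*)-\sigma\nabla\hat p}{\hat p}.$$
We rescale time so that $\sigma=1$. **From now on $\alpha$ stands for the ratio $\alpha/\sigma$.** The density solves (1) with

$$v=v[\hat p]:=\frac{\alpha\nabla p^*-\kappa\nabla\hat p}{\hat p},\qquad\kappa:=\alpha-1. \tag{4}$$

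If $\hat p=p$, the solution is $p^*+P_{\alpha t}(p_0-p^*)$ as long as this is positive. We call it the *ideal solution*.

Throughout, $p^*\in C^\infty(\bar\omega)$ is a positive density with a single peak $x^*\in\omega$, in the sense that
$$(x-x^*)\cdot\nabla p^*(x)<0\qquad\text{for }x\in\bar\omega\setminus\{x^*\}.$$
Truncated Gaussians centered in $\omega$ are examples. Set $\rho(x)=|x-x^*|$, $B_a=\{\rho\le a\}$ and

$$M(a,t)=\int_{\omega\setminus B_a}p(x,t)\,dx,\qquad b_r=\min_{x\in\bar\omega,\ \rho\ge r}\big(-\nabla\rho\cdot\nabla p^*\big)>0,$$

where always $0<r<\max_{\bar\omega}\rho$. Initial densities of the closed loop are positive and continuous on $\bar\omega$.

**Definition 1.** A *schedule* is a nondecreasing unbounded function $\theta:[0,\infty)\to[0,\infty)$ for which there are times $0=t_0<t_1<\cdots\to\infty$ with $\theta(t)\le t_k$ whenever $t<t_{k+1}$. The controller uses the exact but old measurement

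$$\hat p(\cdot,t)=p(\cdot,\theta(t)). \tag{5}$$

Examples are a constant delay, $\theta(t)=(t-\tau)^+$, and sampling, $\theta(t)=t_k$ on $[t_k,t_{k+1})$. Sampling is *periodic* if $t_k=k\tau$. In general the gaps $t_{k+1}-t_k$ may tend to zero.

In [1] the estimate may be altered deliberately to limit the velocity. For $\alpha=1$ we model this by

$$\hat p(\cdot,t)=g\big(p(\cdot,\theta(t))\big). \tag{6}$$

A *safeguard* is a continuous nondecreasing $g:(0,\infty)\to(0,\infty)$ such that $g(s)=s$ for $s\ge\frac12\min p^*$ and $g(s/2)/g(s)$ has a limit as $s\to0$. Unless a safeguard is mentioned, $g(s)=s$. For $\alpha=1$ the field is $\nabla p^*/\hat p$, and Lemma 1, applied on each $[t_k,t_{k+1}]$, gives a unique global positive solution.

**Definition 2.** A smooth positive density $p_0$ is *$\varepsilon$-close* if $p_0\le2p^*$, $\|p_0-p^*\|_{L^2}\le\varepsilon$, and its ideal solution is positive for all time. The closed loop *collapses* if, for all $\varepsilon,r>0$, some $\varepsilon$-close initial density gives $M(r,t)\to0$ as $t\to\infty$.

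**Remark 1.** An $\varepsilon$-close density satisfies the hypotheses of [1, Theorem 2], so it converges exponentially when there is no latency. In contrast, $M(r,t)\to0$ implies $\liminf_{t\to\infty}\|p\|_{L^2}\ge|B_r|^{-1/2}$. Collapse thus turns arbitrarily small errors into arbitrarily large permanent ones.

**Problem 1.** Does some schedule preserve the stability of $p^*$? If not, which safeguards prevent collapse, and what remains of the effect when the density is estimated from finitely many robots?

## IV. Main results

### A. Instability at every gain

We perturb the target by thin spherical cracks. They remove little mass, but they dominate the command (4).

**Lemma 3.** Let $\varepsilon,r,m,t_*>0$. There is an $\varepsilon$-close $p_0$ such that the solution of (1) with the frozen field $v[p_0]$ has the following property.

(a) If $\alpha<2$, then $M(r,t)\le m$ for all $t\ge t_*$.

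(b) If $\alpha\ge2$, then at some time $t\le t_*$ all but mass $m$ lies in a set of volume at most $|B_r|+\varepsilon$.

For $\alpha=1$, part (a) also holds for the field $v[g(p_0)]$, if $g$ is a safeguard with $g(0+)=0$.

*Proof:* We choose small parameters $w,\gamma,\ell$, in this order. The constants $c,C$ depend on none of them. Let $\mu$ be smooth and 1-periodic with $\gamma\le\mu\le1$. Within $[0,1]$, let $\mu=\gamma$ on the interval of length $w$ centered at $1/2$, and let $\mu=1$ outside the concentric interval of length $2w$. Put
$$p_0=p^*\mu(\rho/\ell)/Z,$$
where $Z$ normalizes the mass. Below, periodic functions are evaluated at $\rho/\ell$.

*Closeness.* As $\ell\to0$, we have $Z\to\langle\mu\rangle$ and $p_0\to p^*$ weakly in $L^2$. So for small $\ell$ we have $1-3w\le Z\le1$, $p_0\le2p^*$ and $\|p_0-p^*\|_{L^1}\le2(1-Z)\le6w$. This makes the $L^2$ error small.

Choose $t_\gamma>0$ with $\|P_tp^*-p^*\|_\infty<\gamma\min p^*$ for $t\le t_\gamma$. Since $P_tp_0\ge\gamma\min p^*$, the function $p^*+P_t(p_0-p^*)$ is positive for $t\le t_\gamma$. For later times,
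$$\|P_t(p_0-p^*)\|_\infty\le\|P_{t_\gamma}(p_0-p^*)\|_\infty\to0\qquad(\ell\to0).$$
Hence $p_0$ is $\varepsilon$-close.

*Radial test functions.* Let $\zeta(\rho)$ be smooth and nondecreasing, equal to 0 for $\rho\le r/4$ and to 1 for $\rho\ge r/2$. Take $F=\int_0^\rho\mu(s/\ell)^\kappa H(s)\,ds$, where $H\ge0$ vanishes on $[0,r/4]$. Then $\partial_\nu F\ge0$. The terms containing $\mu'/\ell$ cancel in $\mathcal LF$, leaving

$$\mathcal LF=\mu^\kappa(H'+\beta H),\qquad\beta=\Delta\rho+\Big(\frac{\alpha Z}\mu-\kappa\Big)\nabla\rho\cdot\nabla\log p^*. \tag{7}$$

For small $w$ we have $\alpha Z/\mu-\kappa\ge(\alpha Z-\kappa^+)/\mu\ge\min(\alpha,1)/(2\mu)$. Therefore $\beta\le C-2c/\mu$ on $\{\rho\ge r/4\}$.

*Part (a).* Let $\chi$ be a periodic function with
$$\chi'=\frac c\mu-c\langle\mu^{-1}\rangle\frac{\mu^{-\kappa}}{\langle\mu^{-\kappa}\rangle}.$$
Take $\ell\le r/4$ with $\ell|\chi|\le1/2$, and set $H=\zeta(1+\ell\chi)/\langle\mu^\kappa\rangle$. The function $\mu^\kappa$ attains its maximum on a fraction at least $w$ of each period, so $\mu^\kappa\le\langle\mu^\kappa\rangle/w$. Thus (7) gives

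$$\mathcal LF\le\frac Cw-\Lambda\zeta,\qquad\Lambda=\frac{c\langle\mu^{-1}\rangle}{\langle\mu^\kappa\rangle\langle\mu^{-\kappa}\rangle}\ge cw\gamma^{|\kappa|-1}.$$

(The denominator is the Lifson–Jackson factor for diffusion in a periodic potential [16].) We also have $F\le3D\zeta$ everywhere and $F\ge r/8$ on $\{\rho\ge r\}$. By (3),

$$\frac r8M(r,t)\le3D\Big(e^{-\Lambda t/(3D)}+\frac C{w\Lambda}\Big).$$

Since $|\kappa|<1$, we have $\Lambda\to\infty$ as $\gamma\to0$, which proves (a).

With a safeguard, $\kappa=0$ and $\beta=\Delta\rho+v\cdot\nabla\rho\le C-2c/g(C\mu)$. Replacing $1/\mu$ by $1/g(C\mu)$ gives $\Lambda\ge cw/g(C\gamma)\to\infty$.

*Part (b).* Let $\chi\ge0$ be periodic with $\chi'=\mu^{-\kappa}/\langle\mu^{-\kappa}\rangle-1$, and set $H=\ell\zeta\chi$. For fixed $w$ and $\gamma$, we get $0\le F=O(\ell)$ and $\mathcal LF\le\gamma^\kappa/w-\zeta\mu^\kappa+O(\ell)$. Hence

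$$\frac1{t_*}\int_0^{t_*}\!\!\int_\omega\zeta\mu^\kappa p\le\frac{\gamma^\kappa}w+O(\ell)\le m$$

for small $\gamma$ and $\ell$. Finally, $\zeta\mu^\kappa=1$ outside $B_r\cup\{\mu<1\}$, and this set has volume at most $|B_r|+3w$ for small $\ell$. ∎

**Theorem 1 (Instability).** For every gain $\alpha>0$, every schedule and every $\varepsilon\in(0,1)$, there is an $\varepsilon$-close initial density such that, at some time $t\le t_1$, mass at least $1-\varepsilon$ lies in a set of volume at most $\varepsilon$. At that time $\|p\|_{L^2}\ge(1-\varepsilon)/\sqrt\varepsilon$.

*Proof:* On $[0,t_1)$ the field is $v[p_0]$. Apply Lemma 3 with $t_*=t_1$, and then the Cauchy–Schwarz inequality. ∎

### B. Permanent collapse

Theorem 1 leaves open that the swarm recovers later. We now show that for $\alpha=1$, the gain with global ISS, it need not. The first estimate uses only the fact that $v\cdot\nabla\rho\le0$.

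**Lemma 4.** Let $\alpha=1$, with any safeguard. If $a\ge r$, $0<\delta\le(r/n)^2$ and $s\le t\le s+\delta$, then for $\eta>0$,
$$M(a+\eta,t)\le M(a,s)+e^{4-\eta/\sqrt\delta}.$$

*Proof:* Put $\lambda=\delta^{-1/2}\ge n/r$ and $F=\cosh(\lambda(\rho-a)^+)$. Then $\mathcal LF\le2\lambda^2F$. Keep the field fixed and split $p(\cdot,s)$ into its parts inside and outside $B_a$. By (3), the solution starting from the inner part has $\int Fp(t)\le e^2$. Its mass outside $B_{a+\eta}$ is therefore at most $2e^{2-\lambda\eta}$. The outer part has mass $M(a,s)$. ∎

The next lemma is the key step. It says that a region of small *measured mass* acts as a wall. No pointwise bound on the measurement is available, so the wall may have thin channels in which the command is weak. We handle these with a corrector of the kind introduced by Zvonkin [17].

**Lemma 5.** Let $\alpha=1$, and let $g$ be a safeguard with $g(0+)=0$. Fix $r$ and define

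$$\lambda(U)=\min\Big\{\frac{b_r}{12\,g(e^{-U/2})},\ e^{U/(12n)}\Big\},\qquad\delta(U)=\frac D{\lambda(U)}.$$

There is $U_*$, depending only on $r,g,p^*$, such that the following holds for $U\ge U_*$, $a\ge r$ and $t\ge\delta(U)$. If $M(a,\theta(s))\le e^{-U}$ for all $s\in(t-\delta(U),t)$, then
$$M(a+\eta,t)\le e^{4-\lambda(U)\eta}\qquad\text{for all }\eta>0.$$

*Proof:* Write $\lambda=\lambda(U)$ and $\delta=\delta(U)$. By the choice of $U_*$, we may assume that $\lambda$ is as large as needed and that $\delta\le1$. Let
$$E(s)=\{x\in\omega\setminus B_a:\ p(x,\theta(s))>e^{-U/2}\}.$$
Markov's inequality gives $|E(s)|\le e^{-U/2}\le\lambda^{-6n}$. On $\mathbb R^n\times[t-\delta,t]$ define

$$f(\cdot,s)=6\lambda\int_s^t\Gamma_{u-s}*1_{E(u)}\,du,\qquad\text{so that}\qquad(\partial_s+\Delta)f=-6\lambda1_{E(s)}.$$

Hölder's inequality with exponent $2n$ gives
$$\|\Gamma_u*1_E\|_\infty\le Cu^{-1/4}|E|^{1/(2n)},\qquad\|\nabla\Gamma_u*1_E\|_\infty\le Cu^{-3/4}|E|^{1/(2n)}.$$
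Hence $f\ge0$, $f$ and $\nabla f$ are continuous, and $f+|\nabla f|\le C\lambda^{-2}\le1/\lambda$. The $L^2$ theory of the heat equation shows that $f$ is regular.

Set $\psi=\rho-a-1/\lambda+f\le D$. Where $\psi>0$ we have $\rho>a$. There, for large $\lambda$,
$$|\nabla\psi|\le2,\qquad\nabla p^*\cdot\nabla\psi\le-b_r/2.$$
Also $\partial_\nu\psi\ge0$, because $\partial_\nu\rho\ge\operatorname{dist}(x^*,\partial\omega)/D>0$.

It follows that $v\cdot\nabla\psi\le-b_r/(2\hat p)\le0$ on $\{\psi>0\}$. Off $E(s)$ we have $\hat p\le g(e^{-U/2})$, so that $v\cdot\nabla\psi\le-6\lambda$. On $E(s)$ the corrector supplies the term $-6\lambda$ instead. In both cases
$$\mathcal L\psi\le n/r-6\lambda\le-5\lambda.$$
Since $\psi\ge\eta-1/\lambda$ outside $B_{a+\eta}$, Lemma 2 gives $M(a+\eta,t)\le12e^{1-\lambda\eta}\le e^{4-\lambda\eta}$. ∎

**Theorem 2 (Permanent collapse).** Let $\alpha=1$ and $n\ge1$, and use the exact measurement (5).

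(i) For every $r$, the following holds for all sufficiently small $m>0$. If $M(r,0)\le m$, then under **every** schedule
$$\sup_{t\ge0}M(2r,t)\le\sqrt m\qquad\text{and}\qquad\lim_{t\to\infty}M(2r,t)=0.$$

(ii) The closed loop collapses under every schedule.

*Proof:* We iterate with summable increments of the radius, as in De Giorgi's method. Say that $Q(a,U,T)$ holds if
$$M(a,s)\le e^{-2U}\qquad\text{for all }s\in[\theta(T+),T].$$
This interval is nonempty, and it contains every past time that the controller can still consult.

Assume $Q(a,U,T)$ with $a\ge r$ and $U$ large. Since $g(s)=s$, we have $\lambda(U)=e^{U/(12n)}$. Put

$$\delta=\delta(U),\qquad\eta=\eta(U)=5U\sqrt\delta,\qquad T'=\sup\{t:\theta(t)\le T+\delta\}.$$

Then $T+\delta\le T'<\infty$. The hypothesis and Lemma 4 give

$$M(a+\eta,s)\le e^{-2U}+e^{4-5U}\le e^{-U}\qquad\text{for }s\in[\theta(T+),T+\delta]. \tag{8}$$

For $T<t<T'$, the time $\theta(t)$ lies in the interval in (8). Also $\lambda(U)\eta\ge5U$. So Lemma 5 gives

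$$M(a+2\eta,t)\le e^{4-5U}\le e^{-4U}\qquad\text{for }t\in[T+\delta,T']. \tag{9}$$

Since $\theta(T'+)\ge T+\delta$, this proves $Q(a+2\eta,2U,T')$. Together, (8) and (9) give $M(a+2\eta,t)\le e^{-U}$ on all of $[T,T']$. Moreover, if $T\ge t_k$, then $T'\ge t_{k+1}$ by Definition 1.

Take $U_0$ so large that $2\sum_{j\ge0}\eta(2^jU_0)\le r$. This choice does not involve the schedule. Starting from $Q(r,U_0,T_0)$, the iteration produces times $T_j\to\infty$ with

$$M(2r,t)\le\exp(-2^jU_0)\qquad\text{for }t\in[T_j,T_{j+1}]. \tag{10}$$

For (i), take $m=e^{-2U_0}$ and $T_0=0$.

For (ii), let $S=\sup\{t:\theta(t)=0\}\in(0,\infty)$ and $m'=\frac12e^{-2U_0}$. Choose $0<\delta'\le(r/2n)^2$ with $e^{4-r/(2\sqrt{\delta'})}\le m'$. Put $T_0=S+\delta'$ and $t_*=\min\{S,\theta(T_0)\}>0$. The field is frozen until time $S$. So Lemma 3(a) gives an $\varepsilon$-close $p_0$ with $M(r/2,t)\le m'$ on $[t_*,S]$. Lemma 4 then gives $M(r,t)\le2m'$ on $[S,T_0]$. Thus $Q(r,U_0,T_0)$ holds, and (10) applies. ∎

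**Remark 2.** In (i), one smooth positive density, such as a narrow Gaussian at the peak, defeats every delay and every sampling period. Event triggering does not help. On a bounded time interval, any rule that produces finitely many updates agrees with a schedule, so $M(2r,t)\le\sqrt m$ still holds there.

There is no conflict with the ISS estimate in [1]. For $\alpha=1$ that estimate bounds the error in terms of $\|1-p/\hat p\|_{L^2}$. Theorem 2 shows that short latency does not make this input small.

### C. Other gains on an interval

For $\alpha\ne1$, the term $-\kappa\nabla\hat p/\hat p$ can point away from the peak. In dimension one it can be absorbed when $|\kappa|<1$.

**Theorem 3 (Collapse for $\alpha<2$).** Let $n=1$ and $0<\alpha<2$. The closed loop (1), (4), (5) collapses under periodic sampling with any period $\tau>0$.

*Proof:* With a frozen bounded field, the equation is self-adjoint in a weighted $L^2$ space. Hence $\partial_tp\in L^2$ at positive times, the flux $\partial_xp-vp$ is bounded, and $p$ is Lipschitz in $x$. Every sampled field is therefore bounded, and the solution is global.

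Let $q=p(\cdot,t_k)$, and suppose $M(a,t_k)\le m$ with $a\ge r$. We treat the right side of the peak; the left side is symmetric. Put $\xi=x^*+a$, and assume $\xi+\eta<1$, since otherwise there is nothing to estimate. Let $\pi\propto\exp\int v[q]$ be the invariant density of the frozen diffusion $X$, and set
$$W(x)=\frac1{\pi(x)}\int_x^1\pi,\qquad z(x)=\int_\xi^x\frac1q.$$
For $\xi\le x<y$,
$$\frac{\pi(y)}{\pi(x)}\le\Big(\frac{q(x)}{q(y)}\Big)^\kappa e^{-\alpha b_r(z(y)-z(x))}.$$
Integrate over $x<y$ and change both variables to $z$, using $dx=q\,dz$. Since
$$q(x)^{1+\kappa}q(y)^{1-\kappa}\le\tfrac{1+\kappa}2q(x)^2+\tfrac{1-\kappa}2q(y)^2,$$
we obtain

$$\int_\xi^1W\,dx\le\frac1{\alpha b_r}\int q^2\,dz=\frac1{\alpha b_r}\int_\xi^1q\,dx\le\frac m{\alpha b_r}=:S. \tag{11}$$

The mean time to reach $\xi$ from $x>\xi$ is $\int_\xi^xW\le S$. Apply Markov's inequality on each half of the period. From any starting point, $X$ avoids $[0,\xi]$ for the whole period with probability at most $(2S/\tau)^2$.

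One-dimensional diffusions preserve stochastic order. So for $x\le\xi\le y$ and any $t$, we have $\mathbb P_x(X_t>\xi+\eta)\le\mathbb P_y(X_t>\xi+\eta)$. Average over $y\in[\xi,1]$ with weight $\pi$. Invariance of $\pi$, the Cauchy–Schwarz inequality and (11) give

$$\mathbb P_x(X_t>\xi+\eta)\le\frac{\int_{\xi+\eta}^1\pi}{\int_\xi^1\pi}=\exp\Big(-\int_\xi^{\xi+\eta}\frac1W\Big)\le e^{-\eta^2/S}.$$

Take $\eta=m^{1/4}$, use the strong Markov property, and add the two sides. For small $m$,

$$M(a+\eta,t_{k+1})\le2(2S/\tau)^2+2e^{-\alpha b_r/\sqrt m}\le m/2.$$

Between the samples, $M(a+\eta,t)\le m+2e^{-\alpha b_r/\sqrt m}\le2m$.

Lemma 3(a) gives an $\varepsilon$-close $p_0$ with $M(r,t_1)\le m_1$, for any prescribed $m_1>0$. If $m_1$ is small, the increments $(2^{-j}m_1)^{1/4}$, $j\ge0$, sum to at most $r$. Hence $M(2r,t)\to0$. ∎

### D. Limits of the collapse

One may hope to repair the law by weakening its singularity at $\hat p=0$. The next theorem says exactly how much weakening is needed.

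**Theorem 4 (Sharp condition on the safeguard).** Let $\alpha=1$ and $n\ge1$, and use (6) with a safeguard $g$.

(i) If $\int_0^1g(s)s^{-1}ds<\infty$, the closed loop collapses under periodic sampling with any period $\tau>0$.

(ii) If $\int_0^1g(s)s^{-1}ds=\infty$, there is $c>0$, depending only on $g$ and $p^*$, such that $\liminf_{t\to\infty}\min_{\bar\omega}p(\cdot,t)\ge c$ for every schedule and every initial density.

*Proof:* Part (ii) is proved in Appendix A. In (i), the hypothesis forces $g(0+)=0$. Put $U_k=2^{k-1}U_1$ and $\eta_k=3U_k/\lambda(U_k)$. Monotonicity gives $U_kg(e^{-U_k/2})\le4\int_{U_k/4}^{U_k/2}g(e^{-u})\,du$. Therefore

$$\sum_{k\ge1}\eta_k\le\frac{144}{b_r}\int_0^{e^{-U_1/4}}\frac{g(s)}s\,ds+3\sum_{k\ge1}U_ke^{-U_k/(12n)}.$$

Choose $U_1\ge\max(U_*,4)$ so large that this sum is at most $r$ and $\delta(U_1)\le\min\{\tau,(r/n)^2\}$. Lemma 3 gives an $\varepsilon$-close $p_0$ with $M(r,t_1)\le e^{-U_1}$.

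Let $a_1=r$ and $a_{k+1}=a_k+\eta_k\le2r$. If $M(a_k,t_k)\le e^{-U_k}$, Lemma 5 gives
$$M(a_{k+1},t)\le e^{4-3U_k}\le e^{-U_{k+1}}\qquad\text{on }[t_k+\delta(U_k),t_{k+1}].$$
This closes the induction. On the rest of each period, Lemma 4 gives $M(3r,t)\le e^{-U_k}+e^{4-r/\sqrt{\delta(U_k)}}$. Hence $M(3r,t)\to0$. ∎

Thus no power law $g(s)\asymp s^\beta$ with $\beta>0$ prevents collapse. The safeguard $g(s)\asymp(\log\frac1s)^{-\beta}$ prevents it exactly when $\beta\le1$. Part (ii) gives a lower bound on the density; it does not assert convergence to $p^*$.

Because $p_0\le2p^*$, our perturbations can be made small in $L^s$ for any finite $s$. For short latency they cannot be small in $L^\infty$.

**Theorem 5 (Stability in $L^\infty$).** Let $\alpha=1$, use (5), and put $\Phi=p-p^*$. There are $\bar\tau,\varepsilon_0,C>0$ such that, if $t-\theta(t)\le\bar\tau$ for all $t$ and $\|\Phi(0)\|_\infty\le\varepsilon_0$, then
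$$\|\Phi(t)\|_\infty\le Ce^{-t}\|\Phi(0)\|_\infty.$$

The proof is in Appendix B. For such schedules the same closed loop is locally exponentially stable in $L^\infty$ and collapses from every $L^2$ neighborhood of the target.

## V. Finite swarms with kernel density estimates

We now consider the algorithm of [1] for $N$ robots. At deterministic times $0=t_0<t_1<\cdots$, the controller computes

$$\hat p_j(x)=\frac1N\sum_{i=1}^NK_h\big(x-X_i(t_j)\big),\qquad K_h(x)=(2\pi h^2)^{-n/2}e^{-|x|^2/2h^2}.$$

It broadcasts $v[\hat p_j]$ until time $t_{j+1}$. The Gaussian tails let the wall move, but only a short distance per update.

**Theorem 6 (Lower bound on the number of updates).** Let $\alpha>0$, $n\ge1$ and $r$ be arbitrary. There is $h_0>0$ such that the following holds for all $h\le h_0$, all $N\ge1$ and all deterministic sampling times. If every robot starts in $B_r$, then the expected fraction of robots outside $B_{2r}$ is at most $e^{-1/(2h)}$ at every time $t\le t_k$, where

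$$k=\Big\lfloor\frac r{2\eta}\Big\rfloor,\qquad\eta=h\sqrt{2(n+3)\log(1/h)}.$$

*Proof:* Put $a_j=r+2j\eta$, and let $\phi_j$ be the fraction of robots outside $B_{a_j}$ at time $t_j$. Condition on the history up to $t_j$, and suppose $\phi_j\le h^{n+3}$. Note that $e^{-\eta^2/2h^2}=h^{n+3}$. Splitting the robots into those inside and outside $B_{a_j}$ gives

$$\hat p_j\le2h^3,\qquad|\nabla\hat p_j|\le h^2(1+\eta/h)\le h\qquad\text{on }\{\rho\ge a_j+\eta\}.$$

For small $h$, the function $\psi=\rho-a_j-\eta$ therefore satisfies

$$\mathcal L\psi\le\frac nr-\frac{\alpha b_r-|\kappa|h}{2h^3}\le-5h^{-2}\qquad\text{where }\psi>0.$$

By continuity of the transition density, Lemma 2 applies to a robot starting at any point of $B_{a_j}$. At any given $t\in[t_j,t_{j+1}]$, that robot is outside $B_{a_{j+1}}$ with probability at most $12e^{-\eta/h^2}\le e^{-1/h}$.

Let $J$ be the first index with $\phi_J>h^{n+3}$. Since $\phi_0=0$, summing the increments gives $\mathbb E\phi_{\min(j,J)}\le je^{-1/h}$. Hence $\mathbb P(J\le j)\le jh^{-n-3}e^{-1/h}$. For $j<k$ and $t\in[t_j,t_{j+1}]$, the expected fraction outside $B_{2r}$ is at most

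$$\mathbb P(J\le j)+(j+1)e^{-1/h}\le k(h^{-n-3}+1)e^{-1/h}\le e^{-1/(2h)}.\qquad∎$$

**Remark 3.** With sampling period $\tau$, the swarm stays concentrated for a time of order at least $\tau/(h\sqrt{\log(1/h)})$. Consistency of the estimator requires $h\to0$ as $N\to\infty$. So at a fixed update rate this time diverges as the swarm grows, whatever the gain. The bound imposes no delay when $\tau$ is of order $h^2$, as in the simulations of a related kernel law in [7], but the update rate then diverges instead.

The order in Theorem 6 cannot be increased in general.

**Proposition 1 (Tightness).** Let $n=1$, $\alpha=1$, $|\partial_xp^*|\le1/10$ and $B_r\subset\omega$. Let the robots start evenly spaced in $B_r$, and put $d=\frac12h\sqrt{\log(1/h)}$. For every small $h$ there are a period $\tau$ and a size $N$ such that, at time $\lceil1/d\rceil\tau$, the law of each robot has density at least $1/3$ throughout $\omega$.

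*Proof:* Let $I_j=\omega\cap B_{r+jd}$. Call step $j$ *good* if $\hat p_j\ge0.45\,K_h*1_{I_j}$ on $\omega$. Step 0 is good for large $N$.

If step $j$ is good and $h$ is small, then $\hat p_j\ge1/5$ on $I_j$ and $\hat p_j\ge h^{1/8+o(1)}\ge\sqrt h$ on $I_{j+1}$. The invariant density $\pi\propto\exp\int\partial_xp^*/\hat p_j$ has its maximum, which is at least one, at $x^*$. Hence
$$\pi\ge\exp\big(-(5+d/\sqrt h)/10\big)\ge0.6\qquad\text{on }I_{j+1}.$$

All the fields are bounded by a constant depending only on $h$. By Doeblin's theorem and the kernel bounds of [15], we can choose $\tau$ so that every transition density over one period is uniformly within $0.1$ of its invariant density. Each robot then has conditional density at least $1/2$ on $I_{j+1}$ at time $t_{j+1}$.

The robots are conditionally independent during the period. By the uniform law of large numbers, step $j+1$ is good with conditional probability at least $1-h^2$ once $N$ is large. The first $\lceil1/d\rceil$ steps are therefore all good with probability at least $2/3$. Since $I_{\lceil1/d\rceil}=\omega$, the claim follows. ∎

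## VI. Conclusions

For single-peaked targets in a cube, the $L^2$ robustness proved in [1] cannot be extended to any positive latency, at any constant gain. At the gain with global ISS, latency can trap the whole swarm forever. Under periodic sampling, a Dini condition separates the safeguards that allow this from those that prevent it. With kernel estimates, the same mechanism forces at least order $1/(h\sqrt{\log(1/h)})$ updates from a concentrated start.

We have not determined whether collapse is permanent for $\alpha\ne\sigma$ in dimensions $n\ge2$, or for $\alpha\ge2\sigma$ on an interval. Targets with several peaks also remain open.

## Appendices

### A. Proof of Theorem 4(ii)

We bound the density at the peak and carry the bound outward by a Harnack chain. Integral conditions of the same type govern the generalized Harnack inequality of Julin [18].

*Step 1: the peak.* Let $t\ge1$ and $\epsilon>0$, and put $F(x,s)=-\Gamma_{t-s+\epsilon}(x-x^*)$. The gradient of $F$ is a positive multiple of $x-x^*$. So $\mathcal LF=v\cdot\nabla F\le0$ and $\partial_\nu F\ge0$. Apply (3) on $[t-1,t]$ and let $\epsilon\to0$. This gives

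$$p(x^*,t)\ge c_0:=(4\pi)^{-n/2}e^{-D^2/4}. \tag{12}$$

*Step 2: a family of lower bounds.* Put $A=\max\{\|\nabla p^*\|_\infty,D+2\}$ and $G(u)=A/g(e^{-u})$ for $u\ge0$. Then $G$ is nondecreasing, $G\ge A$, and $\int^\infty du/G=\infty$. The limit of $g(s/2)/g(s)$ equals one, because otherwise $\int_0^1g(s)s^{-1}ds$ would converge. We can therefore fix $u_0\ge\log(1/c_0)+C_H+1$ with
$$G(u+4C_H)\le2G(u)\qquad\text{for }u\ge u_0.$$

Let $V$ solve $V'=2C_HG(V)$ with $V(0)=u_0$. Since $\int^\infty du/G=\infty$, the function $V$ is finite on $[0,\infty)$. It is also increasing, convex and unbounded. For $z\ge0$, say that a density $q$ satisfies $(\mathrm L_z)$ if $q\ge e^{-V(\rho+z)}$ on $\bar\omega$.

We claim that if $t\ge2$ and $p(\cdot,\theta(s))$ satisfies $(\mathrm L_z)$ for all $s\in(t-1,t)$, then

$$p(x,t)\ge e^{1-V(\rho(x)+z)}\qquad\text{on }\bar\omega. \tag{13}$$

Write $u(\cdot)=V(\cdot+z)$, and define
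$$\rho_0=0,\qquad R_i=1/G\big(u(\rho_i)+4C_H\big),\qquad\rho_{i+1}=\rho_i+R_i.$$
As long as $u\le u(\rho_i)+4C_H$, we have $u'\le2C_H/R_i$. Hence this bound on $u$ holds up to radius $\rho_i+2R_i$. It follows that $|v|\le1/R_i$ on $B_{\rho_i+2R_i}\cap\omega$ during $(t-1,t)$. In the other direction,
$$u(\rho_{i+1})-u(\rho_i)\ge2C_HG(u(\rho_i))R_i\ge C_H.$$

Let $j$ be the first index with $\rho_j\ge\rho(x)$. The last inequality shows that $j$ is finite and that $(j-1)C_H\le u(\rho(x))-u_0$. Apply (2) successively at the points of the segment $[x^*,x]$ with radii $\rho_0,\dots,\rho_{j-1},\rho(x)$. These applications use a time interval of length at most
$$R_0^2+\sum_{i<j}R_i^2\le R_0(D+2R_0)\le1.$$
With (12), they give $p(x,t)\ge c_0e^{-jC_H}\ge e^{1-u(\rho(x))}$, which is (13).

*Step 3: iteration.* Choose $z_0$ so that $p(\cdot,t)$ satisfies $(\mathrm L_{z_0})$ for $t\le2$. By (13) and induction over the intervals $[t_k,t_{k+1}]$, it does so for all $t$. Put $\eta=1/V'(D+z_0)$. For $z\le z_0$, (13) implies $(\mathrm L_{z'})$ with $z'=(z-\eta)^+$. Since $\theta(t)\to\infty$, if $(\mathrm L_z)$ holds for all large times, then so does $(\mathrm L_{z'})$. After finitely many repetitions we reach $(\mathrm L_0)$. The theorem follows with $c=e^{-V(D)}$. ∎

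### B. Proof of Theorem 5

All norms here are supremum norms, and $\bar\tau\le1$. The Neumann kernel is a periodized Gaussian, and the spectral gap is $\pi^2>2$. So for $\varphi$ of mean zero and bounded vector fields $J$,
$$\|P_t\varphi\|\le Ce^{-2t}\|\varphi\|,\qquad\|P_t\nabla\cdot J\|\le Ct^{-1/2}e^{-2t}\|J\|,$$
where the divergence is moved onto the kernel. If $P_t$ is replaced by $P_{t+s}-P_t$, both bounds hold with an extra factor $(s/t)^{1/4}$.

Put $y(t)=\Phi(t)-\Phi(\theta(t))=p-\hat p$. Since $\nabla p-vp=\nabla\Phi-y\nabla p^*/\hat p$, Duhamel's formula reads

$$\Phi(t)=P_t\Phi(0)-\int_0^tP_{t-s}\nabla\cdot\Big(\frac{y(s)\nabla p^*}{\hat p(s)}\Big)ds. \tag{14}$$

Suppose that $\hat p\ge\frac12\min p^*$ on $[0,T)$. Define $w(t)=e^{-t}\min(t,1)^{-1/4}$ and $Y=\sup_{0<t<T}\|y(t)\|/w(t)<\infty$. For all $t>0$,

$$\int_0^t(t-s)^{-3/4}e^{-2(t-s)}w(s)\,ds\le Ce^{-t}. \tag{15}$$

Subtract (14) at time $\theta(t)$ from (14) at time $t$. Three terms arise.

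- The free terms contribute at most $C\bar\tau^{1/4}w(t)\|\Phi(0)\|$. For $t\le2\bar\tau$ this follows because $P_t$ is a contraction. For $t>2\bar\tau$ it follows from the difference bound and $\theta(t)\ge t/2$.
- The integral over $[0,\theta(t)]$ contributes at most $C\bar\tau^{1/4}e^{-t}Y$, by the difference bound and (15).
- The integral over $[\theta(t),t]$ obeys the same bound, because $(t-s)^{-1/2}\le\bar\tau^{1/4}(t-s)^{-3/4}$ there.

Hence $Y\le C\bar\tau^{1/4}(\|\Phi(0)\|+Y)$, with $C$ independent of $T$ and of the schedule. For small $\bar\tau$ this gives $Y\le\|\Phi(0)\|$. Then (14) gives $\|\Phi(t)\|\le Ce^{-t}\|\Phi(0)\|$ on $[0,T]$, with $C\ge1$.

Choose $\varepsilon_0$ with $C\varepsilon_0\le\frac12\min p^*$. The estimate on $[0,t_k]$ then implies the assumed bound on $\hat p$ on $[0,t_{k+1})$. Induction on $k$ completes the proof. ∎
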